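# Ad Hoc Collaboration via Constant-Size Role Repertoires

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in an ad hoc team must adapt to exponentially many configurations of its teammates. We show that it needs only a constant number of behaviors to do so. We consider sequential team problems whose return is a sum of individual *self-terms* and one *interactive term*, which may be an arbitrary Lipschitz function of the load that the team places on shared sites. Suppose that the agents' contexts are independent and that each role touches at most $k$ sites. Then each agent can fix $(k/\varepsilon)^{O(k)}$ roles from its own context alone, and choosing among these loses at most $\varepsilon$ per agent, site and step against the fully centralized optimum. The bound does not depend on the number of agents, contexts, sites or steps. No locality, convexity, submodularity or packing structure is assumed. We derive constant-size repertoires of perceived rewards for the reward assignment problem behind CollaQ, and linear-size action sets for Markov games with coupled dynamics. The exponent is optimal up to a constant factor when $\varepsilon\le 1/k$, and independence cannot be dropped.

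## 1 Introduction

In *ad hoc team play* (Stone et al., 2010), agents meet their teammates only at test time. Zhang et al. (2020) approach it through reward assignment. The team's reward is divided into *perceived rewards*, and each agent solves its own decision problem for its share. Their algorithm, CollaQ, accordingly splits an agent's $Q$-function into a term $Q^{\mathrm{alone}}$ for its own state and a term $Q^{\mathrm{collab}}$ for its teammates.

This split helps only if the second term is simple. Zhang et al. simplify it through distance: their theorem lets a group of agents ignore everyone far from its rewards. In a crowded team no such separation exists. Each configuration of teammates might then call for a different perceived reward, and hence a different policy. This leaves a basic question: *how many behaviors must one agent have ready so that its team, once assembled, can play near-optimally?*

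We prove that a constant number suffices, in a much wider setting than reward assignment.

**(1)** For any Lipschitz interaction through shared sites, over any number of steps, constant-size repertoires nearly match the best adaptive centralized controller (Theorem 1). An agent needs $O(k\log(k/\varepsilon))$ bits about its team per step, whereas naming $k$ of $N$ sites takes about $k\log N$ bits.

**(2)** In reward assignment, a constant number of pre-solved $Q$-functions per context suffices, however many reward sites there are (Theorem 2). The simplest case answers an open question of Ahmadian et al. (2026).

**(3)** In Lipschitz Markov games with $K$ agents, $O(K)$ individual states and a fixed horizon, $O(K)$ state–action pairs suffice (Theorem 3). This holds even though coordination and coupled dynamics correlate the agents' states.

The *key* idea is to study a near-optimal policy whose plays have the shortest description. Such a policy writes each role as a few reusable blocks. Minimality forces the blocks to be almost independent, and almost independent blocks can be reassembled using a small random set of roles.

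**Related Works.** The closest results are sparsifiers for stochastic matching, where a bounded-degree subgraph preserves a near-optimal matching under independent edge failures (Behnezhad et al., 2020; Behnezhad and Derakhshan, 2020; Azarmehr et al., 2024). They concern one round of decisions, an additive objective and a matching constraint. Ahmadian et al. (2026) let each random request keep a few edges of its own. They prove near-optimality when a fractional solution is well spread, and ask whether it can be achieved on every instance.

## 2 Collaboration with Fixed Repertoires

**Basic Setting.** A team acts over steps $h=1,\dots,H$. A *slot* is one agent at one step, or one chance event at one step. Slot $i$ receives a random *context* $\theta_i$. An agent's context may specify its unit type, position and preferences, or say that it is absent. Different slots have disjoint context sets, and $p_t>0$ denotes the probability of context $t$. All sets in the model are finite.

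Each context offers its own set of *roles*, which is empty for a chance event. A role $a$ has a value $u(a)\in[0,1]$ and a *footprint* $\phi(a)$, a multiset of at most $k$ *sites* on which it places marks. Every site belongs to one step, and a role marks only sites of its own step. A slot either plays one role or stays idle. The *load* $x$ counts the marks on each site. The return is

$$
U=\underbrace{\sum_{i\ \mathrm{active}}u(a_i)}_{\text{self-terms}}+\underbrace{\Phi(\theta,x)}_{\text{interactive term}}. \tag{1}
$$

A *policy* is centralized and may randomize. It chooses the roles of step $h$ after seeing all contexts up to step $h$. A *repertoire of size $B$* fixes in advance at most $B$ roles for each context. A policy *uses* the repertoire if it plays no other roles.

### 2.1 Basic Assumption

**Assumption 1.** *The contexts are independent. The function $\Phi$ changes by at most $1$ when one context is changed, or when one mark is added or removed.*

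The interactive term can reward synergy, penalize congestion, and couple sites that are far apart in space or time. It can also be the value of a later game that starts from the deployment $x$. It sees the roles only through their total load. We write $I_\Phi$ for the set of slots on whose contexts $\Phi$ depends.

### 2.2 A Constant Number of Roles Suffices

Throughout, $k\ge1$ and $0<\varepsilon\le1/2$.

**Theorem 1.** *There is $B=(k/\varepsilon)^{O(k)}$ with the following property. Suppose Assumption 1 holds, and let $\sigma$ be any policy. Let $n$ bound the number of sites, the size of $I_\Phi$, and the number of slots that $\sigma$ activates in any episode. Then some policy $\hat\sigma$ uses a repertoire of size $B$ and satisfies*

$$
\mathbb E\,U(\hat\sigma)\ \ge\ \mathbb E\,U(\sigma)-\varepsilon n .
$$

If each step has $K$ agents and at most $N$ sites and chance events, we can take $\sigma$ optimal and $n=H(K+N)$. For $N=O(K)$ the loss is $O(\varepsilon)$ per agent and step.

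The theorem gives a decomposition in the spirit of CollaQ. An agent's own context reduces its options to $B$ roles and idling. The whole influence of its teammates is the choice among these $B+1$ options.

**Limitation.** The final choice may use the full joint context. The theorem bounds what an agent must know how to do and how much it must be told; it does not give a local selection rule. The repertoire depends on the distribution of teams, and we give no efficient algorithm for finding it. The constants are large. The result is informative when roles are numerous, as when an agent chooses a few targets on a large map.

### 2.3 Building the Repertoires

We cut each role into blocks and charge a policy for the entropy of the blocks it uses. A policy that maximizes return minus this charge has two properties.

**Blocks rarely occur together in one role.** Otherwise merging them would shorten the description.

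**A small sample of blocks says little about the others.** Otherwise conditioning on the sample would shorten the description. Conditioning biases the contexts, including future ones, but a step-by-step coupling removes this bias at little cost.

We then sample roles in proportion to how often this policy plays them. At test time the controller simulates the policy and reassembles each step's blocks into sampled roles. Agents may end up doing quite different things, but the load and the expected sum of self-terms are almost preserved. This is why $\Phi$ needs no further structure. All proofs are in the Appendix.

## 3 Results on Resource Collection

In the reward assignment model of Zhang et al. (2020), a context $t$ specifies an agent's MDP, its current state and a preference vector $\mathbf w_t$, which we take to be positive. Let $V_t(\mathbf r)$ be its optimal value under perceived reward $\mathbf r\ge0$. Given the external reward $\mathbf r_e$, define

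$$
J_k^*(\theta)=\max\sum_{i=1}^K V_{\theta_i}(\mathbf r_i)
\quad\text{s.t.}\quad \sum_{i=1}^K\mathbf w_{\theta_i}\odot\mathbf r_i\le\mathbf r_e,\qquad |\operatorname{supp}\mathbf r_i|\le k. \tag{2}
$$

The support constraint is a capacity of $k$ resources per agent. It does not change the optimum when no deterministic policy reaches more than $k$ reward sites.

For a set $S$ of at most $k$ sites, let $\mathbf r^{t,S}$ equal $\mathbf r_e/\mathbf w_t$ on $S$ and zero elsewhere. Put $V_{\max}=\max_{t,S}V_t(\mathbf r^{t,S})$. Fix an optimal assignment for each team, and let $\bar n\le K$ be the expected number of agents that receive a nonzero reward.

**Theorem 2.** *Suppose the contexts are independent. Each context has a list of $(k/\varepsilon)^{O(k)}$ perceived rewards such that the best feasible assignment from these lists, with the zero reward also allowed, has expected value at least $\mathbb E J_k^*-\varepsilon V_{\max}\bar n$.*

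The number of reward sites and the length of an episode are unrestricted. Each agent can solve its listed problems alone, and no agent is retrained when a new team is drawn.

**Corollary 1.** *Consider bipartite matching with a known number of requests, whose neighborhoods are drawn independently from a known distribution. There is one randomized rule by which each request, seeing only its own neighborhood, keeps $\mathrm{poly}(1/\varepsilon)$ edges, and which preserves a $1-\varepsilon$ fraction of the expected maximum matching size.*

This removes the spread assumption of Ahmadian et al. (2026).

## 4 Results on Cooperative Markov Games

### 4.1 Coupled Dynamics

At step $h$, each of at most $K$ agents is in one of $N$ states, and $m_h\in\mathbb N^N$ counts the agents in each state. An agent in state $s$ picks an action $a$ from a nonempty finite set of any size. It earns $u(s,a)\in[0,1]$ and places at most $k$ marks, determined by $(s,a)$, on $N$ sites. With load $x_h$, the team also earns $g_h(m_h,x_h)$. The state evolves by

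$$
m_1=D_0(\xi_0),\qquad m_{h+1}=D_h(m_h,x_h,\xi_h).
$$

Each $\xi_h$ consists of $N$ finite-valued noise variables, all mutually independent.

We assume that $g_h$ and $D_h$ are defined on all count vectors and are $L$-Lipschitz for some $L\ge1$. That is, changing one count by one, or changing one noise variable, moves their outputs by at most $L$ in $\ell_1$. The interactions need not be spatially local.

**Theorem 3.** *Let $B=(2kL)^{O(kH)}\varepsilon^{-O(k)}$. At each step one can keep $BK$ state–action pairs, together with one default action per state, so that the optimal centralized return falls by at most $\varepsilon(K+N)$.*

The original game can have on the order of $N^{k+1}$ distinct state–action pairs. When $N=O(K)$, linearly many suffice for fixed $k,L,H,\varepsilon$.

### 4.2 Ablation of the Assumptions

**Theorem 4.** *The following hold already for $H=1$ and for arbitrarily large teams.*

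**(a)** *For $\varepsilon\le1/64$, Theorem 1 requires $B>\lfloor1/(4\varepsilon)\rfloor^{k/8}$.*

**(b)** *With correlated contexts, there is an instance with $K$ agents, $K$ sites and $k=1$ whose optimum is $K$, while every repertoire of size $B$ yields at most $(B+1)K^{22/23}$.*

Thus $\log B=\Theta(k\log(1/\varepsilon))$ is the correct order for $\varepsilon\le\min(1/k,1/64)$.

It is also essential that $\Phi$ ignores who placed a mark. If agent $i$ had to reach a uniformly random site named by a separate chance event, $B$ roles would succeed with probability at most $B/N$.

## 5 Related Work

Scalable multi-agent control usually relies on locality (Qu et al., 2020; DeWeese and Qu, 2025) or on a mean-field limit with many agents per state (Mondal et al., 2022). Those works seek decentralized policies. We bound repertoires, and need neither hypothesis. Role-based learners such as RODE (Wang et al., 2021) restrict action sets empirically. Cummings et al. (2016) study how much a coordinator must broadcast on worst-case inputs.

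Sparsification for stochastic matching began with Blum et al. (2015). Recent work on its degree bounds includes Behnezhad (2026) and arXiv:2612.26918. Dughmi et al. (2022) study other packing problems and sample elements in proportion to optimal marginals, as we do for a regularized optimum. Behnezhad et al. (2020) introduced the strategy of replacing the optimal solution by one with more independence. They obtain it from local augmenting paths, which have no counterpart for a general $\Phi$.

Our proofs use the coupling of Marton (1996) and the Poisson entropy inequality of Bobkov and Ledoux (1998), which Kontoyiannis et al. (2005) applied to Poisson approximation. Conditioning on a small sample comes from correlation rounding (Raghavendra and Tan, 2012; Eldan, 2020). The reassembly step is analogous to rounding fractional matchings with small codegrees (Kahn, 1996). The hashing in Theorem 2 follows Assadi et al. (2016), and Theorem 4(b) is in the spirit of Alon et al. (2012).

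## 6 Conclusion

For independently assembled teams that interact through shared sites, the number of behaviors an agent needs does not grow with the team. This holds for any Lipschitz interaction and against an adaptive centralized benchmark. It remains open when such repertoires can be learned efficiently.

## A Proof and Lemmas

Logarithms are natural. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

### A.1 Lemmas

**Lemma 1** (Marton, 1996)**.** *Let $(Y,Y')$ be a maximal coupling of discrete laws $Q\ll P$, with $Y\sim Q$. Then $\beta=\Pr(Y'\ne Y\mid Y)$ satisfies $\mathbb E\beta^2\le2\,\mathrm{KL}(Q\|P)$.*

*Proof.* We have $\beta=(1-P(Y)/Q(Y))_+$. For $z\ge1$,
$$(z-1)^2/z\le2(z\log z-z+1),$$
because both sides and their first derivatives vanish at $1$, and their second derivatives are $2/z^3\le2/z$. The right side is nonnegative for all $z\ge0$. Substitute $z=Q/P$ and integrate against $P$. ∎

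The next lemma lets a policy behave as though an event had occurred, even an event that depends on the future.

**Lemma 2.** *Suppose $|I_\Phi|\le N$ and a policy $\sigma$ activates at most $N$ slots. Let $\mathcal A$ be the union of $I_\Phi$ and the active slots. Let $Z$ be a function of the contexts and plays, and let $J$ be a fixed set of slots whose contexts are determined by $Z$. Then*

$$
\sum_{i\notin J}\mathsf I(\theta_i;Z)\le\mathsf H(Z\mid\theta_J). \tag{3}
$$

*Moreover, for each value $z$ there is a policy $\sigma^z$ whose plays can be coupled to be a subset of the plays of $\sigma$ conditioned on $Z=z$, and*

$$
\mathbb EU(\sigma)-\mathbb E_Z\,\mathbb EU(\sigma^Z)\le(k+2)\Big(\mathbb E|J\cap\mathcal A|+2\sqrt{N\,\mathsf H(Z\mid\theta_J)}\Big). \tag{4}
$$

*Proof.* List the trajectory in time order: the contexts of step 1 one at a time, then the plays of step 1, and so on. Let $\mathcal H_i$ be everything listed before $\theta_i$. Since $\theta_i$ is independent of $\mathcal H_i$,
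$$\iota_i:=\mathsf I(\theta_i;Z\mid\mathcal H_i)=\mathsf I(\theta_i;Z,\mathcal H_i)\ge\mathsf I(\theta_i;Z).$$
The chain rule gives $\sum_i\iota_i\le\mathsf H(Z)$, and $\iota_i=\mathsf H(\theta_i)$ for $i\in J$. Hence $\sum_{i\notin J}\iota_i\le\mathsf H(Z\mid\theta_J)$, which proves (3).

The policy $\sigma^z$ generates an imagined trajectory with the conditional law given $Z=z$. When the true context $\theta_i'$ arrives, it draws the imagined $\theta_i$ using a maximal coupling of $\mathrm{Law}(\theta_i\mid\mathcal H_i,Z=z)$ with the law of $\theta_i'$. It draws imagined plays from their conditional law given the imagined past and $z$. It executes the imagined role where $\theta_i'=\theta_i$, and idles elsewhere. No future true context is used.

The imagined future depends on $\theta_i'$ only through $\theta_i$. So, given the entire imagined trajectory, slot $i$ is mismatched with the probability $\beta_i$ of Lemma 1. Averaging over $z$ gives $\mathbb E\beta_i^2\le2\iota_i$. A mismatch costs at most $k+2$ if $i\in\mathcal A$, and nothing otherwise. Finally, Cauchy–Schwarz gives
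$$\mathbb E\sum_{i\in\mathcal A\setminus J}\beta_i\le\Big(2N\cdot2\sum_{i\notin J}\iota_i\Big)^{1/2}. \qquad ∎$$

**Lemma 3.** *Take finitely many tokens $\tau$ with intensities $\nu_\tau>0$, and finitely many sets of tokens $T_f$ with rates $\rho_f$. Write $\rho(A)=\sum_{f:T_f\supseteq A}\rho_f$, and suppose $\rho(\tau)\le(1-\eta)\nu_\tau$ for all $\tau$, where $\eta>0$. Independently draw $\mathrm{Poisson}(\rho_f)$ copies of each $T_f$ and $\mathrm{Poisson}(\nu_\tau-\rho(\tau))$ extra copies of each token. Let $P$ be the law of the token counts, and let $\Pi=\bigotimes_\tau\mathrm{Poisson}(\nu_\tau)$. Then*

$$
\mathrm{KL}(P\|\Pi)\le\sum_{|A|\ge2}\frac{|A|\,\rho(A)^2}{\eta^{|A|-1}\prod_{\tau\in A}\nu_\tau}.
$$

*Proof.* The inequality of Bobkov and Ledoux (1998), tensorized over the tokens, states that a positive density $g=P/\Pi$ satisfies
$$
\mathrm{KL}(P\|\Pi)\le\sum_\tau\nu_\tau\,\mathbb E_{z\sim\Pi}\frac{(g(z+\mathbf 1_\tau)-g(z))^2}{g(z)}.
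$$
Let $P_\tau$ be the law obtained from $P$ by adding an independent set $T_f\setminus\{\tau\}$, where $T_f\ni\tau$ is chosen with probability $\rho_f/\rho(\tau)$. If $\rho(\tau)=0$, put $P_\tau=P$. The Poisson size-bias identity gives
$$
(z_\tau+1)P(z+\mathbf 1_\tau)=(\nu_\tau-\rho(\tau))P(z)+\rho(\tau)P_\tau(z),
$$
and likewise $(z_\tau+1)\Pi(z+\mathbf 1_\tau)=\nu_\tau\Pi(z)$. The term for $\tau$ therefore equals $\rho(\tau)^2\chi^2(P_\tau\|P)/\nu_\tau$.

The law $P$ has an independent summand with law $\bigotimes_\omega\mathrm{Poisson}(\eta\nu_\omega)$. By data processing, we may bound the $\chi^2$-divergence using this summand alone. Adding a set $T$ to it has likelihood ratio $\prod_{\omega\in T}z_\omega/(\eta\nu_\omega)$. The product of two such ratios has mean $\prod_{\omega\in T\cap T'}(1+1/(\eta\nu_\omega))$. Expanding this product gives
$$
\rho(\tau)^2\chi^2(P_\tau\|P)\le\sum_{A\ne\emptyset,\ \tau\notin A}\frac{\rho(A\cup\{\tau\})^2}{\prod_{\omega\in A}\eta\nu_\omega}.
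$$
Divide by $\nu_\tau$ and sum over $\tau$. ∎

### A.2 Thm. 1

**Making footprints disjoint.** Let $j=\lceil6(k+2)/\varepsilon\rceil$ and $G=kj^4$. Under $\sigma$, put $Z=(\lfloor x_v/G\rfloor)_v$. Its entries sum to at most $s=\lfloor n/j^4\rfloor$, so
$$\mathsf H(Z)\le\log\binom{n+s}{s}\le s+\sqrt{ns}\le2n/j^2.$$
By Lemma 2 with $J=\emptyset$, some $\sigma^z$ loses at most $3(k+2)n/j\le\varepsilon n/2$. This policy places at most $G(z_v+1)$ marks on site $v$.

Replace $v$ by that many copies. The total number of copies is at most $kn+Gn\le N:=2Gn$. Replace each role by all versions that put its marks on distinct copies, and let $\Phi$ count a mark on a copy as a mark on the original site. Repertoires and policies for the new problem give ones for the original, with the same return.

Call a set of at most $N$ roles with disjoint footprints a *plan*. Let $U^*$ be the best expected return of a policy that always plays a plan. Then $U^*\ge\mathbb EU(\sigma)-\varepsilon n/2$. Set
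$$
R=\lceil68(k+1)G/\varepsilon\rceil,\quad \eta=R^{-1},\quad \delta=R^{-11},\quad \Lambda=R^{19},\quad B_0=R^{39k+8}.
$$
Note that $R\ge\max(100,k+2)$, and hence $\log(e\Lambda)\le R$. Since $17(k+1)\eta N\le\varepsilon n/2$, it suffices to attain $U^*-17(k+1)\eta N$ with a repertoire of size $RB_0$.

**A policy with a short description.** A *cut role* $f$ is a role whose footprint is partitioned into a possibly empty *core* $C$ and some nonempty *pieces*. Its *anchor* is $(t,C)$, where $t$ is its context. Its *blocks* are its pieces and, if $C\ne\emptyset$, its anchor.

Consider a policy that plays a plan $\mathcal M$ of cut roles. Let $q_f=\Pr(f\in\mathcal M)$, and let $\pi_b$ be the probability that block $b$ occurs in $\mathcal M$. Put $c_b=\Lambda$ for a piece and $c_b=p_t$ for a block $(t,C)$. Then $\pi_b\le c_b$, $\sum_b\pi_b\le N$ and $\sum_fq_f\le N$. Define
$$
\psi_b(z)=z\log\frac{ec_b}{z},\qquad\Psi(\pi)=\sum_b\psi_b(\pi_b).
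$$

Fix a policy that maximizes $\mathbb EU-\eta^2\Psi$. It exists because policies are mixtures of finitely many deterministic ones. An optimal plan policy, cut with empty cores and singleton pieces, has $\Psi\le N\log(e\Lambda)\le NR$. Comparing with it shows that our policy satisfies
$$
\mathbb EU\ge U^*-\eta N,\qquad\Psi\le NR. \tag{5}
$$

Let $Y_i$ be the anchor played in slot $i$, or $(\theta_i,\emptyset)$ if the slot is idle. Put $\alpha_y=\Pr(Y_i=y)$, so that $\alpha_y=\pi_y$ when the core is nonempty. For $y=(t,\emptyset)$, which is not a block, define $\pi_y=p_t$. Let $X_b$ indicate that piece $b$ occurs. Let $S_f$ consist of the anchor and the pieces of $f$, and put $q(A)=\sum_{f:S_f\supseteq A}q_f$.

Call a cut role $f$ with $q_f>0$ and anchor $y=(t,C)$ *good* if
$$
\alpha_y\ge\eta\pi_y\qquad\text{and}\qquad\prod_{\tau\in S_f}\pi_\tau\ge e^{-1}(\eta/\Lambda)^k\,p_t. \tag{6}
$$

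**Lemma 4.** *If $|A|\ge2$, then $q(A)\le e\Lambda^{1-|A|}\prod_{\tau\in A}\pi_\tau$. The cut roles that are not good have total mass $\sum q_f\le3\eta N$.*

*Proof.* Suppose we cut some roles differently, removing mass $d_b$ from each block $b$ and adding mass $d_b'$. The function $\psi_b$ is concave and vanishes at zero, so it is subadditive. Thus
$$\psi_b(\pi_b-d_b+d_b')\le\psi_b(\pi_b)-d_b\log(c_b/\pi_b)+\psi_b(d_b').$$
Recutting does not change the return, so optimality gives
$$
\sum_{b:\,d_b>0}d_b\log(c_b/\pi_b)\le\sum_b\psi_b(d_b'). \tag{7}
$$

Assume $q(A)>0$. In every cut role containing $A$, merge the members of $A$ into one block $b^*$. This block is an anchor if $A$ contains an anchor, and a piece otherwise. By (7),
$$q(A)\le e\,c_{b^*}\prod_{\text{blocks }b\in A}\pi_b/c_b.$$
This is the first claim in each of the three cases: no anchor, an anchor with nonempty core, and an anchor with empty core.

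Next, let $z$ be the mass of the cut roles whose blocks satisfy $\sum_b\log(c_b/\pi_b)>k\log(\Lambda/\eta)+1$. These include all that fail the second condition in (6). Recut them with empty cores and singleton pieces. For a piece, $\psi_b(d)\le d\log(\Lambda/\eta)+\eta$, and there are at most $N$ singletons. So (7) gives
$$z\,(k\log(\Lambda/\eta)+1)\le kz\log(\Lambda/\eta)+\eta N,$$
that is, $z\le\eta N$.

The first condition in (6) fails only for anchors $(t,\emptyset)$ with $\alpha_{(t,\emptyset)}<\eta p_t$. Such contexts have $\sum_{C\ne\emptyset}\pi_{(t,C)}\ge p_t/2$, so their probabilities sum to at most $2N$. The cut roles with these anchors therefore have mass at most $2\eta N$. ∎

**The blocks are almost independent.** Give each slot and each possible piece one of $1/\delta$ colors, uniformly and independently. The *supply* of a color consists of the anchors $Y_i$ of its slots, and its pieces with $X_b=1$.

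In an *independent supply*, each slot holds anchor $y$ with probability $\delta\alpha_y$, and no anchor with probability $1-\delta$. Each piece is present with probability $\delta\pi_b$. All slots and pieces are independent.

**Lemma 5.** *The supply of one color can be coupled with an independent supply so that, in expectation, they differ at no more than $9\eta\delta N$ slots and pieces.*

*Proof.* Let $J$ and $\mathcal P$ be the slots and pieces of this color, and put $Z=(Y_J,X_{\mathcal P})$. Entropies and conditional laws are taken for a fixed coloring, and expectations also average over the coloring. Subadditivity of entropy and the bound $-(1-z)\log(1-z)\le z$ give
$$
\mathbb E\,\mathsf H(Z\mid\theta_J)\le\delta\Big(\sum_i\mathsf H(Y_i\mid\theta_i)+\sum_{\text{pieces }b}\mathsf H(X_b)\Big)\le\delta\Psi\le NR^{-10}. \tag{8}
$$

Apply Lemma 2, treating cut roles as roles. The resulting policies play plans, and on average they lose at most
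$$(k+2)(2\delta N+2NR^{-5})\le3NR^{-4}.$$
Their block probabilities $\tilde\pi_b$ are at most $\pi_b^Z:=\Pr(b\text{ occurs}\mid Z)$, so $\mathbb E\tilde\pi_b\le\pi_b$. By the optimality of our policy, $\Psi(\pi)-\mathbb E\Psi(\tilde\pi)\le3\eta^2N$.

For $\pi_b>0$ we have the identity
$$
\psi_b(\pi_b)-\psi_b(\tilde\pi_b)=(\pi_b-\tilde\pi_b)\log\frac{c_b}{\pi_b}+\Big(\tilde\pi_b\log\frac{\tilde\pi_b}{\pi_b}-\tilde\pi_b+\pi_b\Big).
$$
The first term has nonnegative mean, and the second is at least $(\sqrt{\tilde\pi_b}-\sqrt{\pi_b})^2$. Also $\sum_b\mathbb E(\sqrt{\tilde\pi_b}+\sqrt{\pi_b})^2\le4N$. Cauchy–Schwarz therefore gives $\sum_b\mathbb E|\tilde\pi_b-\pi_b|\le\sqrt{12}\,\eta N$. Since $\mathbb E\pi_b^Z=\pi_b$ and $\pi_b^Z\ge\tilde\pi_b$,
$$
\sum_b\mathbb E|\pi_b^Z-\pi_b|=2\sum_b\mathbb E(\pi_b-\pi_b^Z)_+\le7\eta N. \tag{9}
$$

Put $p_t^Z=\Pr(\theta_i=t\mid Z)$ and $\kappa_t=\sum_{C\ne\emptyset}\pi_{(t,C)}/p_t\le1$. Let $\Delta_i$ be the total variation distance between $\mathrm{Law}(Y_i\mid\theta_i,Z)$ and $\mathrm{Law}(Y_i\mid\theta_i)$. With $t$ ranging over the contexts of slot $i$,
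$$
\mathbb E[\Delta_i\mid Z]\le\sum_{t,\,C\ne\emptyset}|\pi^Z_{(t,C)}-\pi_{(t,C)}|+\sum_t\kappa_t|p_t^Z-p_t|.
$$
Over all slots, $\sum_t\kappa_tp_t\le N$. Squared Hellinger distance is at most KL divergence, so Cauchy–Schwarz, (3) and (8) bound the expected sum of the last terms over $i\notin J$ by $\sqrt{4N\cdot NR^{-10}}\le\eta N$. With (9), this yields
$$
\mathbb E\Big[\sum_{i\notin J}\Delta_i+\sum_{\text{pieces }b\notin\mathcal P}|\pi_b^Z-\pi_b|\Big]\le8\eta N. \tag{10}
$$

Now reveal $\theta_J$, then the $Y_i$ for $i\in J$ one at a time, and then the $X_b$ for $b\in\mathcal P$. Given the revealed past, couple $Y_i$ maximally with a draw from $\mathrm{Law}(Y_i\mid\theta_i)$, and $X_b$ with a $\mathrm{Bernoulli}(\pi_b)$ draw. These draws form an independent supply.

By convexity, the expected distance at each revelation can only increase if we also condition on all the other entries of $Z$. Given $i\in J$, the pair $(J\setminus\{i\},\mathcal P)$ has the law of $(J,\mathcal P)$ given $i\notin J$. The same holds for pieces. So the expected number of differences is at most $\delta/(1-\delta)$ times the left side of (10). ∎

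**Reassembling roles.** Independently of everything else, give each good $f$ with context $t$ a $\mathrm{Poisson}(B_0q_f/p_t)$ number of *tickets*. Define the score
$$s_f=\frac{u(f)+|\phi(f)|}{k+1}\in[0,1].$$
For a supply, let $F$ be the largest total score of a set of ticketed cut roles whose anchors and pieces lie in the supply, with none used twice. The value $F$ is monotone in the supply. It changes by at most $1$ when one slot or piece changes.

**Lemma 6.** *For an independent supply, $\mathbb EF\ge\delta\big(\sum_fs_fq_f-6\eta N\big)$.*

*Proof.* We use Lemma 3 with three kinds of token, omitting those of zero intensity:

- anchors, with $\nu_y=\delta\alpha_y$;
- pieces, with $\nu_b=\delta\pi_b$;
- a ticket token for each good $f$, with intensity $B_0q_f/p_t$.

For good $f$, let $T_f$ be $S_f$ together with its ticket token, and put $\rho_f=(1-\eta)\delta q_f$. Then $\rho(\tau)\le(1-\eta)\nu_\tau$ for every token.

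We claim that every $A\subseteq T_f$ with $|A|\ge2$ satisfies
$$
\frac{\rho(A)}{\eta^{|A|-1}\prod_{\tau\in A}\nu_\tau}\le eR\cdot R^{-7(|A|-1)}. \tag{11}
$$
If $A$ has no ticket, this follows from Lemma 4, from $\alpha_y\ge\eta\pi_y$, and from $\eta\delta\Lambda=R^7$. If $A$ contains the ticket of $f$, then $\rho(A)\le\delta q_f$. There are at most $k+1$ tokens in $S_f$, and each has $\eta\nu_\tau\le1$. By (6), the left side of (11) is then at most
$$
\frac{e\,\delta\,(\Lambda/\eta)^k}{\eta B_0(\eta\delta)^{k+1}}=eR\cdot R^{-7(k+1)},
$$
which proves the claim.

Since $|T_f|\le R$ and $\sum_f\rho_f\le\delta N$, Lemma 3 and (11) give
$$
\mathrm{KL}(P\|\Pi)\le\delta N\,eR\sum_{j\ge2}j\binom Rj R^{-7(j-1)}\le2e\,\delta NR^{-4}.
$$

Call a copy of $T_f$ in the construction of $P$ *clean* if its slot has exactly one anchor token and each of its pieces has count one. The other tokens seen from a given copy again have law $P$. So a copy fails to be clean with probability at most $(k+1)\delta\le\eta$. By Lemma 4, the clean copies have expected total score at least $\delta(\sum_fs_fq_f-5\eta N)$.

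Group the token counts into coordinates: one for each piece, one for each ticket token, and one for the vector of anchor counts of each slot. The law $\Pi$ is a product over these coordinates. Couple $P$ with $\Pi$ one coordinate at a time, maximally coupling the conditional law under $P$ with the marginal of $\Pi$. The coupling uses only the counts and fresh randomness. By Lemma 1 and the chain rule, the conditional probabilities $\beta_c$ that coordinate $c$ changes satisfy $\sum_c\mathbb E\beta_c^2\le2\,\mathrm{KL}(P\|\Pi)$.

Clean copies occupy disjoint sets of coordinates, at most $R\delta N$ in total in expectation. By Cauchy–Schwarz, the expected number of clean copies with a changed coordinate is at most
$$\sqrt{R\delta N\cdot4e\,\delta NR^{-4}}\le\eta\delta N.$$

From the sample of $\Pi$, form a supply by keeping the pieces that occur and the anchors that are alone in their slot. All unchanged clean copies can be assembled from this supply and the sample's tickets. The slots and pieces of this supply are independent, and they occur with probabilities at most $\delta\alpha_y$ and $\delta\pi_b$. So it can be coupled inside an independent supply. The tickets have the required law and are independent of it. Monotonicity of $F$ completes the proof. ∎

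*Proof of Theorem 1.* Sum Lemmas 5 and 6 over the $1/\delta$ colors. The roles assembled from their supplies have expected total score at least $\sum_fs_fq_f-15\eta N$.

Discard all tickets of any context that has more than $RB_0$ of them. A slot plays at most one role, so Markov's inequality bounds the expected loss by
$$\sum_tp_t\sum_{f\text{ of context }t}\frac{q_f}{Rp_t}\le\eta N.$$
Fix a coloring and tickets that achieve at least the average score. The ticketed roles form a repertoire of size $RB_0=(k/\varepsilon)^{O(k)}$.

The policy $\hat\sigma$ simulates $\mathcal M$ and plays a best assembly from each color. The anchor and pieces of a role all belong to one step. The maximization therefore separates over steps and needs no future information.

The resulting set $\hat{\mathcal M}$ uses each slot at most once, with its true context. Its footprints are disjoint and lie in the union of the footprints of $\mathcal M$. Assumption 1 then gives
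$$
U(\mathcal M)-U(\hat{\mathcal M})\le(k+1)\Big(\sum_{f\in\mathcal M}s_f-\sum_{f\in\hat{\mathcal M}}s_f\Big).
$$
The right side has mean at most $16(k+1)\eta N$. Together with (5), this gives $\mathbb EU(\hat\sigma)\ge U^*-17(k+1)\eta N$. ∎

### A.3 Thm. 2 and Cor. 1

*Proof of Theorem 2.* The claim is trivial if $V_{\max}\bar n=0$. Otherwise, scale so that $V_{\max}=1$.

Fix the supports and the optimal policies in an optimal assignment. The objective is then linear in the rewards, so each site can be given wholly to one agent whose support contains it. Hence an optimum consists of rewards $\mathbf r^{\theta_i,S_i}$ with disjoint sets $S_i$, and it serves no additional agents. Treat $\mathbf r^{t,S}$ as a role with footprint $S$ and value $V_t(\mathbf r^{t,S})$.

Take $m$ independent copies of the instance on disjoint sites. Play all their optima, unless these have more than $n_0=\lceil2m\bar n\rceil$ roles in total, in which case play nothing. By the law of large numbers, the expected loss is $o(m)$.

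Hash all sites uniformly into $n=\lceil2k^2n_0/\varepsilon\rceil$ bins. Drop each played role that has a site sharing a bin with another used site. A role is dropped with probability at most $k^2n_0/n\le\varepsilon/2$. Fix a hash function whose expected loss is at most $\varepsilon m\bar n/2$.

Apply Theorem 1 with the bins as sites, with $\Phi(x)=-\sum_v(x_v-1)_+$, and with accuracy $\varepsilon^2/(10k^2)$. The further loss is at most $(0.4+o(1))\,\varepsilon m\bar n$. From the resulting plays, delete roles that touch overloaded bins until no such bin remains. Each deletion loses at most $1$ in value and reduces the penalty by at least $1$.

What remains is feasible in every copy. For large $m$, its expected value is at least $m(\mathbb EJ_k^*-\varepsilon\bar n)$. The lists of at least one copy therefore have the required property. ∎

*Proof of Corollary 1.* Let there be $n$ requests. If $n\le\varepsilon^{-2}$, each request keeps any $n$ of its edges, or all of them if it has fewer. This preserves the maximum matching size.

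Otherwise take $m\gg n^2/\varepsilon$ slots, each independently holding a fresh request with probability $n/m$. Theorem 2, with $k=1$ and unit values, gives lists that preserve a $1-\varepsilon$ fraction of the expected optimum. Each actual request picks a uniformly random slot and uses that slot's list for its neighborhood.

Let $\mu(j)$ and $\hat\mu(j)$ be the expected maximum matching sizes for $j$ requests in distinct random slots, using all edges and listed edges respectively. Both are nondecreasing. By subsampling requests, $\mu(j)/j$ and $\hat\mu(j)/j$ are nonincreasing. For $j\sim\mathrm{Bin}(m,n/m)$ we have $\mathbb E|j-n|\le\sqrt n\le\varepsilon n$. Hence
$$(1+\varepsilon)\hat\mu(n)\ge\mathbb E\hat\mu(j)\ge(1-\varepsilon)\mathbb E\mu(j)\ge(1-\varepsilon)^2\mu(n).$$
The chosen slots are distinct with probability at least $1-\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

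### A.4 Thm. 3

We build a problem of the form (1). Step $h$ has chance slots that reveal $\xi_{h-1}$, and $K$ slots with a single context whose roles are the pairs $(s,a)$. Such a role has value $u(s,a)$. It marks its usual sites and one extra site representing $s$. Write the load of step $h$ as $(\hat m_h,\hat x_h)$, and define the defects
$$d_1=\|\hat m_1-D_0(\xi_0)\|_1,\qquad d_{h+1}=\|\hat m_{h+1}-D_h(\hat m_h,\hat x_h,\xi_h)\|_1.$$
With $L'=L(k+1)$ and $\Gamma=2L'^{H+1}$, put
$$\Phi=\sum_hg_h(\hat m_h,\hat x_h)-\Gamma\sum_hd_h.$$
An optimal policy for the game gives a policy for this problem with the same return and no defects.

After dividing the return by $3\Gamma L$, Assumption 1 holds. Apply Theorem 1 with footprint size $k+1$, with $n=H(K+2N)$, and with accuracy $\varepsilon/(6\Gamma LH)$. The loss in the original scale is at most $\varepsilon(K+N)$. The repertoires of each step contain at most $BK$ pairs, with $B$ as claimed.

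To execute these plays in the game, match as many agents as possible to planned roles with the same state. Unmatched agents take the default action. Put $\Delta_h=\|m_h-\hat m_h\|_1$. Then $\|x_h-\hat x_h\|_1\le k\Delta_h$, so
$$\Delta_1=d_1,\qquad\Delta_{h+1}\le d_{h+1}+L'\Delta_h.$$
Since $L'\ge2$, it follows that $\sum_h\Delta_h\le L'^H\sum_hd_h$. The true reward at step $h$ is at most $2L'\Delta_h$ below the planned reward. The penalty $\Gamma\sum_hd_h$ therefore covers the whole shortfall.

This controller observes past noise. The restricted game is an MDP with state $m_h$, so some policy that observes only the current states does at least as well. ∎

### A.5 Thm. 4

**(a)** Put $m=\lfloor1/(4\varepsilon)\rfloor\ge16$. Arrange $n=km$ sites in $k$ rows. Each site is rewarding with probability $1/m$, as decided by its own chance slot. One agent marks one site in each row. Self-terms are zero, and $\Phi$ counts the marked rewarding sites. The optimum is at least $(1-1/e)k$.

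A fixed role earns $X\sim\mathrm{Bin}(k,1/m)$, and $\mathbb Em^X\le2^k$. By Jensen's inequality, the best of $B\le m^{k/8}$ roles has mean at most
$$\frac{\log B+k\log2}{\log m}\le\frac{3k}8.$$
The loss exceeds $k/4\ge\varepsilon n$. Disjoint copies give teams of any size.

**(b)** Let the sites be $\{0,1\}^d$ and the agents be the subsets $S\subseteq[d]$, so that $K=2^d$. Draw $z\in\{0,1\}^d$ uniformly. The context of agent $S$ is the restriction of $z$ to the complement of $S$, and it may mark any one site that agrees with this restriction. The return is the number of marked sites. Sending each agent $S$ to $z\oplus\mathbf 1_S$ marks all $K$ sites.

Given the context of agent $S$, the distance from $z$ to any fixed site in its repertoire is $\mathrm{Bin}(|S|,1/2)$. Averaged over $S$, this law is $\mathrm{Bin}(d,1/4)$. By Hoeffding's inequality, the repertoires contain in expectation at most $BKe^{-d/32}$ sites at distance at least $3d/8$ from $z$. By the same inequality, at most $Ke^{-d/32}$ sites are closer than that. Since $e^{-d/32}\le K^{-1/23}$, the expected return is at most $(B+1)K^{22/23}$. ∎
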